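# Optimal Rates in Continual Linear Regression Require Imperfect Retention

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider jointly realizable linear regression tasks that arrive in random order. Levinstein et al. showed that, after $k$ iterations, increasing isotropic regularization brings both the average loss over all tasks and the loss on seen tasks down to $O(1/k)$. The first rate is optimal. The second looks improvable, since a learner with enough memory can fit every seen task exactly. We prove that it cannot be improved without losing the first. Among all learners whose expected seen-task loss is at most $\varepsilon$, with unlimited memory and computation, the best worst-case average loss is
$$\Theta\Big(\frac1k+\min\Big\{1,\frac{1}{k^2\varepsilon}\Big\}\Big).$$
In particular, every learner that fits its seen tasks exactly has worst-case average loss $\Omega(1)$. The trade-off disappears if the learner is given the average feature covariance. A non-isotropic regularization schedule, followed by a projection, then has zero seen-task loss and average loss at most $k^k/(2(k+1)^{k+1})$. This is the exact minimax value for every $k$.

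## 1 Introduction

A continual learner should retain the tasks it has met and perform well on the environment that produced them. When one predictor solves all tasks, these aims appear compatible. Accordingly, joint training on all past tasks is commonly treated as the ideal that continual methods approximate under a memory budget [13, 19].

We examine this view in realizable linear regression under random task orderings. Here, Levinstein et al. [15] proved that an increasing isotropic regularizer achieves $O(1/k)$ for both the *average loss* and the *seen-task loss*. Their lower bounds treat the two quantities differently. The $\Omega(1/k)$ bound on the average loss covers every algorithm, while the one on the seen-task loss covers only explicit isotropic regularization. They also point out that a full Fisher regularizer makes the seen-task loss zero, at a cost in memory. *Can a learner with more memory keep the optimal average loss and retain its past tasks better?*

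We show that it cannot. Reducing the seen-task loss below $1/k$ by a factor $n\le k$ raises the worst-case average loss by a factor of order $n$. The pair of rates in [15] is therefore Pareto optimal among all algorithms.

**Summary of contributions.**

- We determine, up to universal constants, the whole trade-off between seen-task loss and average loss (Theorem 4.3 and Corollary 4.5). The main ingredient is a task collection built on a lattice of subsets. The matching upper bound comes from a classical leave-one-out argument.
- We show that in dimension $d\ge k$, perfect retention has optimal average loss $\Theta(\min\{1,\log d/k\})$. A logarithmic penalty appears even with one sample per task (Corollary 4.8).
- We find the exact minimax average loss when the average feature covariance is known, and attain it with zero seen-task loss (Theorem 4.9). Without this matrix, the optimal constant is strictly larger (Proposition 4.10).

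**Table 1: Worst-case expected losses under random orderings with replacement.** The data radius and the solution norm are at most one.

| Bound | Learner | Paper | Average loss | Seen-task loss |
|---|---|---|---|---|
| Upper | Increasing isotropic | [15] | $20/(k+1)$ | $87/(k+1)$ |
| Upper | Unregularized | [6] | $O(1/k)$ | — |
| Upper | Fisher, damping $\lambda\le1$ | Lemma 4.4, after [24] | $1/(2\lambda(k+1))$ | $\lambda/(8k)$ |
| Lower | Any | [15] | $1/(16k)$ | — |
| Lower | Explicit isotropic | [15] | — | $\Omega(1/k)$ |
| Lower | Any | **Ours** | $\Omega(\min\{1,1/(k^2\varepsilon)\})$ | whenever $\le\varepsilon$ |
| Exact | Any, given the covariance | **Ours** | $k^k/(2(k+1)^{k+1})$ | $0$ |

## 2 Setting: Continual linear regression with unrestricted learners

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $X^+$ for the pseudoinverse, and $[n]=\{1,\dots,n\}$.

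A *collection* consists of $M$ tasks $(X_m,y_m)$ with $X_m\in\mathbb R^{n_m\times d}$. All collections in this paper satisfy the following assumption.

**Assumption 2.1 (Normalized joint realizability).** We have $\|X_m\|\le1$ for all $m$, and there is a $w_\star$ with $\|w_\star\|\le 1$ and $X_mw_\star=y_m$ for all $m$.

For data radius $R$ and solution norm at most $D$, all losses below scale by $R^2D^2$. Unless stated otherwise, the ordering $\tau_1,\dots,\tau_k$ is i.i.d. uniform on $[M]$.

**Definition 2.2 (Average and seen-task losses).** As in [15],
$$\mathcal L(w)=\frac1{2M}\sum_{m=1}^M\|X_mw-y_m\|^2,\qquad \mathcal L_{1:k}(w)=\frac1{2k}\sum_{t=1}^k\|X_{\tau_t}w-y_{\tau_t}\|^2 .$$

Put $B_m=X_m^\top X_m$ and $C_t=\sum_{s\le t}B_{\tau_s}$. We call $H=\frac1M\sum_mB_m$ the *average covariance*. For $z=w_\star-w$, we have $\mathcal L(w)=\frac12z^\top Hz$ and $\mathcal L_{1:k}(w)=\frac1{2k}z^\top C_kz$.

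**Remark 2.3 (Relation to forgetting).** If each task is fitted exactly on arrival, the seen-task loss equals the forgetting of [8], up to normalization. In general it also counts error that was never removed.

**Definition 2.4 (Learner).** A learner is a measurable, possibly randomized map from $(\tau_t,X_{\tau_t},y_{\tau_t})_{t\le k}$ to a vector $\hat w\in\mathbb R^d$. It may depend on $k$, $M$ and $d$.

A learner may thus store and revisit everything it has seen. As in the general lower bound of [15], it has no access to tasks that were not sampled.

**Fisher regularization.** The following scheme will trace the optimal trade-off. Its regularizer increases with $t$, and its output is the ridge regression solution on the seen tasks.

> **Scheme 1: Full Fisher regularization with damping $\lambda>0$**
>
> Set $w_0=0$. For $t=1,\dots,k$, let
> $$w_t=\arg\min_w\Big\{\tfrac12\|X_{\tau_t}w-y_{\tau_t}\|^2+\tfrac12(w-w_{t-1})^\top(\lambda I+C_{t-1})(w-w_{t-1})\Big\}.$$
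> Output $w_k$.

As $\lambda\to0$, the output tends to the minimum-norm solution of all seen tasks. We call this limit *joint training*.

## 3 Arbitrary learners reduce to learners in the seen span

Let $\mathcal V_\tau$ be the span of the rows of $X_{\tau_1},\dots,X_{\tau_k}$. Scheme 1, both regularization schemes of [15], and gradient descent with replay all stay in $\mathcal V_\tau$ when started at zero. A standard rotation argument (cf. [22]) shows that leaving this span does not help in the worst case.

**Reduction 3.1 (Any learner $\Rightarrow$ seen span).** *Fix a collection, a distribution of orderings, and weights $\alpha,\beta\ge0$. For every learner there is an orthogonal matrix $U$ such that, on the collection $\{(X_mU,y_m)\}_{m\le M}$,*
$$\mathbb E\big[\alpha\mathcal L(\hat w)+\beta\mathcal L_{1:k}(\hat w)\big]\ \ge\ \mathbb E_\tau\min_{v\in\mathcal V_\tau}\big[\alpha\mathcal L(v)+\beta\mathcal L_{1:k}(v)\big],$$
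*where the right-hand side refers to the original collection.*

**Proof idea.** Reflecting the collection through $\mathcal V_\tau$ leaves the observations unchanged. By convexity, an output's component outside $\mathcal V_\tau$ cannot reduce its mean loss over the two versions. The proof is in Appendix A.

The learner is chosen after the original collection. Lower bounds obtained from this reduction therefore hold even if it knows all labels, all inner products between samples, and the spectrum of $H$.

## 4 Rates for average and seen-task loss in random orderings

### 4.1 A tight trade-off via a lattice of subsets

We need a collection in which every vector of $\mathcal V_\tau$ that fits the seen tasks well does badly on the others. Proofs for this subsection are in Appendix B.

**Construction 4.1 (Lattice of depth $n$).** Fix integers $k\ge2$, $1\le n\le k/2$ and $M\ge2k$. Define
$$\kappa_0=1,\qquad \kappa_j=\frac1{2\sqrt{nj}}\quad(1\le j\le n),\qquad a_j=\kappa_j\Big/\binom kj\quad(0\le j\le n).$$
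The space has one basis vector $e_A$ for each set $A\subseteq[M]$ with $|A|\le n$, so $d\le(M+1)^n$. For each $A\subseteq[M]\setminus\{m\}$ with $|A|<n$, task $m$ has the row
$$x_{m,A}=\frac1{\sqrt2}\Big(e_{A\cup\{m\}}-\sqrt{a_{|A|+1}/a_{|A|}}\;e_A\Big).$$
Finally, $w_\star=e_\emptyset$ and $y_m=X_mw_\star$.

**Lemma 4.2 (Properties of the lattice).** *Construction 4.1 satisfies Assumption 2.1. If $\tau_1,\dots,\tau_k$ are distinct, then every $v\in\mathcal V_\tau$ satisfies*
$$\frac1n\,\mathcal L(v)+n\,\mathcal L_{1:k}(v)\ \ge\ \frac1{160k}.$$

**Proof technique: A conservation law and a resistance bound.** View the rescaled error $w_\star-v$ as a function on the lattice. Task $m$ penalizes its differences along the edges $A\to A\cup\{m\}$. Let $S$ be the set of seen tasks. Movement within $\mathcal V_\tau$ conserves a weighted sum of the error over the subsets of $S$, so the learner can only redistribute it.

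The seen edges form a network whose resistance from bottom to top is $O(n)$. A seen-task loss well below $1/(nk)$ therefore forces the error to have nearly the same mean on every level. A second conservation law keeps the mean error at zero across the edges of any unseen task. Those edges have total weight $\Omega(n/k)$, so every unseen task has a loss of that order.

Combining the lemma with Reduction 3.1 gives our main lower bound.

**Theorem 4.3 (Lower bound for any learner).** *Let $k\ge2$, $1\le n\le k/2$ and $M\ge k^2$ be integers. For every learner there is a collection of $M$ tasks, in dimension at most $(M+1)^n$, on which*
$$\frac1n\,\mathbb E\mathcal L(\hat w)+n\,\mathbb E\mathcal L_{1:k}(\hat w)\ \ge\ \frac1{320k}.$$

Scheme 1 with $\lambda=1/n$ matches this bound. The next lemma is the leave-one-out analysis of ridge regression [24], written for tasks with several rows.

**Lemma 4.4 (Rates for damped Fisher regularization).** *For $0<\lambda\le1$, Scheme 1 satisfies*
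$$\mathcal L_{1:k}(w_k)\le\frac{\lambda}{8k},\qquad \mathbb E\mathcal L(w_k)\le\min\Big\{\frac12,\frac1{2\lambda(k+1)}\Big\}.$$

Consider the learners that guarantee $\mathbb E\mathcal L_{1:k}(\hat w)\le\varepsilon$ on every collection. Let $\mathcal R_k(\varepsilon)$ be the infimum of their worst-case expected average losses.

**Corollary 4.5 (Optimal trade-off).** *For all $k\ge2$ and $\varepsilon\ge0$, with universal constants and the convention $1/0=\infty$,*
$$\mathcal R_k(\varepsilon)=\Theta\Big(\frac1k+\min\Big\{1,\frac1{k^2\varepsilon}\Big\}\Big).$$

There are three regimes.

- For $\varepsilon\gtrsim1/k$, retention costs nothing in rate, and the schedules of [15] are optimal.
- For $1/k^2\lesssim\varepsilon\lesssim1/k$, the product of the two optimal guarantees is of order $1/k^2$.
- For $\varepsilon\lesssim1/k^2$, no learner beats the worst-case guarantee of the zero vector by more than a constant factor.

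Joint training belongs to the last regime. Its worst-case average loss is $\Theta(1)$, while that of unregularized sequential training is $O(1/k)$ [6].

**Remark 4.6 (Orderings without replacement).** Without replacement, Theorem 4.3 holds for all $M\ge2k$, with $160$ in place of $320$. Lemma 4.4 holds for all $M>k$.

### 4.2 The price of perfect retention in limited dimension

The dimension of the lattice is exponential in $n$, and its tasks have many rows. *What remains of the trade-off for smaller problems?* A second construction gives a lower bound at a prescribed dimension and task size. Proofs are in Appendix C.

**Lemma 4.7 (Lower bound for given dimension and task size).** *Let $1\le r<d$ be integers such that $\nu:=(1-r/d)^k\ge8/d$. For every learner there is a collection in $\mathbb R^d$, with $r$ samples per task, on which*
$$\mathbb E\mathcal L(\hat w)\ge\frac r{144d}\qquad\text{or}\qquad\mathbb E\mathcal L_{1:k}(\hat w)\ge\frac{\nu}{32k}.$$

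**Corollary 4.8 (Logarithmic price of retention).**

1. *Let $d\ge\max\{k,64\}$. Among learners with zero seen-task loss, the optimal worst-case expected average loss in $\mathbb R^d$ is $\Theta(\min\{1,\ln d/k\})$. Joint training attains this rate.*
2. *Let $k\ge100$ and $1\le c\le\frac14\ln k$. For every learner there is a collection of single-sample tasks, in dimension at most $k$, on which $\mathbb E\mathcal L(\hat w)\ge c/(288k)$ or $\mathbb E\mathcal L_{1:k}(\hat w)\ge e^{-2c}/(32k)$.*

The upper bound in part 1 is $\ln(d+1)/k$ and holds in every dimension. Hence Theorem 4.3 requires dimension $e^{\Omega(n)}$.

Part 2 concerns ordinary noiseless linear regression. Even there, a guarantee of $o(1/k)$ on the seen-task loss rules out a guarantee of $O(1/k)$ on the average loss. Every interpolating learner has worst-case average loss $\Omega(\log k/k)$.

### 4.3 Exact minimax loss via covariance-dependent regularization

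Our lower bounds hide the orientation of the unseen features. We now give the learner the matrix $H$, which depends on no labels.

> **Scheme 2: Covariance-dependent regularization**
>
> For $0\le t\le k$, let $\Lambda_t=\big((1-\tfrac tk)I+\tfrac tk(k+1)H\big)^{1/2}$.
>
> Set $w_0=0$. For $t=1,\dots,k$, let
> $$w_t=w_{t-1}-\Lambda_t^{+}X_{\tau_t}^\top(X_{\tau_t}w_{t-1}-y_{\tau_t}).$$
> Output a minimizer $\hat w$ of $(w-w_k)^\top H(w-w_k)$ subject to $X_{\tau_t}w=y_{\tau_t}$ for all $t\in[k]$.

Each update minimizes the linearized task loss plus the regularizer $\frac12(w-w_{t-1})^\top\Lambda_t(w-w_{t-1})$. The regularization increases along eigenvectors of $H$ with eigenvalue above $1/(k+1)$ and decreases along those below.

**Theorem 4.9 (Exact minimax loss).** *Let $k\ge1$.*

1. *On every collection, Scheme 2 satisfies $\mathcal L_{1:k}(\hat w)=0$ and*
$$\mathbb E\mathcal L(\hat w)\le\mathbb E\mathcal L(w_k)\le\frac{k^k}{2(k+1)^{k+1}}.$$
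2. *Every learner, even one given all of $X_1,\dots,X_M$, has expected average loss at least $\frac{k^k}{2(k+1)^{k+1}}$ on some collection.*

**Proof technique: Interpolating between distance and loss.** The potential $\|\Lambda_t(w_\star-w_t)\|^2$ starts as the squared distance to $w_\star$ and ends as $2(k+1)\mathcal L(w_k)$. We show that it contracts in expectation by a factor $k/(k+1)$ at every step. This factor is also the probability of missing one given task out of $k+1$, which gives the matching lower bound. Proofs are in Appendix D.

The minimax value is asymptotic to $1/(2ek)$, about $109$ times smaller than the guarantee of [15]. Reaching it requires side information, even when the seen-task loss is unconstrained.

**Proposition 4.10 (A larger constant without the covariance).** *For the learners of Definition 2.4,*
$$\liminf_{k\to\infty}\ k\cdot\inf_{\text{learners}}\ \sup_{\text{collections}}\mathbb E\mathcal L(\hat w)\ \ge\ \frac{\ln5}8\ >\ \frac1{2e}.$$

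## 5 Related work

**Random orderings and perfect retention.** The dimension-independent rate of unregularized continual regression was improved from $O(k^{-1/4})$ [10] to $O(k^{-1/2})$ [2], and eventually to $O(1/k)$ by Dereziński and Dong [6]. Regularization is therefore not needed for the optimal order of the average loss. Separately, Evron et al. [9] and Peng et al. [19] showed how second-order memory prevents forgetting. Corollary 4.5 shows that these two guarantees cannot be combined. To our knowledge, it is the first lower bound in this setting that couples the two losses for unrestricted learners.

**Overfitting in convex problems.** Shalev-Shwartz et al. [20] showed that empirical risk minimization can fail in high-dimensional stochastic convex optimization, even when the minimizer is unique. Feldman [11] and Burla and Livni [4] obtained failures in linear dimension, the latter also for approximate minimizers. Amir et al. [1] proved that gradient descent can overfit.

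These works use general convex losses. In realizable least squares, $w_\star$ is itself an empirical minimizer, so one cannot make all minimizers bad. Our argument shows instead that the observations do not locate a good one. Trade-offs between training and test error in linear regression were studied in [5, 12] under label noise. Our labels are noiseless.

**Subset lattices.** Weighted subset lattices, with edges switched on by elements of the input, underlie the learning graphs of Belovs [3] in quantum query complexity. Construction 4.1 uses the same kind of network. We choose its weights to meet the norm constraint on tasks and to balance resistance against loss on unseen tasks.

**Using the covariance.** Oravkin and Rebeschini [18] showed that interpolators built from the population covariance can outperform the minimum-norm interpolator. The final projection in Scheme 2 follows that idea, and its square-root preconditioner resembles full-matrix AdaGrad [7]. Mourtada [16] determined the exact minimax risk for noisy least squares with unconstrained parameters. Theorem 4.9 concerns noiseless data and a norm constraint, uniformly over dimensions. Its lower bound is the rare-task example of [15] with an optimized probability. The new part is the matching algorithm.

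## 6 Discussion

In the worst case, the rates that increasing isotropic regularization achieves cannot be improved by adding memory. Any gain in seen-task loss costs the same factor in average loss, until the latter is of constant order. Knowledge of the average covariance removes this cost.

**Prolonged replay.** Suppose a learner stores all $k$ tasks and runs $T$ steps of gradient descent on $\mathcal L_{1:k}$, starting from zero with step size $\eta\le1$. Its seen-task loss is at most $\frac12\sup_{\mu\ge0}\mu e^{-2\eta T\mu}\le1/(\eta T)$. By Corollary 4.5, its worst-case average loss is $\Omega(\min\{1,\eta T/k^2\})$.

A term of order $\eta T/k^2$ appears in stability bounds for smooth realizable convex problems [14, 17]. Zhang et al. [23] conjectured that these bounds can be improved for long training. Our result shows that the term is necessary throughout $k\le\eta T\le k^2$, already for quadratic losses.

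**Dependence on the horizon.** Our hard collections depend on $k$, and some such dependence is unavoidable. For joint training, the error $z_{k+1}$ is the orthogonal projection of $z_k$ onto a subspace of $\ker X_{\tau_{k+1}}$. Thus $\|X_{\tau_{k+1}}z_k\|^2\le\|z_k\|^2-\|z_{k+1}\|^2$, and $\sum_k\mathbb E\mathcal L(w_k)\le\frac12$ on any fixed collection. Theorem 4.3 shows that a constant share of this total can fall on one prescribed iteration.

**Future work.** The full trade-off remains open when the dimension or the number of samples per task is restricted. The exact constant in the $1/k$ rate without side information is also open. Proposition 4.10 and Lemma 4.4 place it between $(\ln5)/8$ and $1/2$.

## Appendix A. Proof of the reduction

**Proof of Reduction 3.1.** Let $\Phi_\tau=\alpha\mathcal L+\beta\mathcal L_{1:k}$, evaluated on the original collection. This function is convex and nonnegative.

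Draw $U$ from the Haar measure on the orthogonal group, independently of $\tau$ and of the learner's randomness. The rotated collection satisfies Assumption 2.1 with solution $U^\top w_\star$. If the learner outputs $\hat w(U)$ on it, its weighted loss is $\Phi_\tau(v(U))$, where $v(U)=U\hat w(U)$.

Fix $\tau$ and the learner's randomness. Let $P$ be the orthogonal projection onto $\mathcal V_\tau$, and let $J=2P-I$. Then $J$ is orthogonal and $X_{\tau_t}J=X_{\tau_t}$ for all $t$. The rotations $U$ and $JU$ therefore produce identical observations, so $v(JU)=Jv(U)$. Since $JU$ and $U$ have the same distribution,
$$\mathbb E_U\Phi_\tau(v(U))=\mathbb E_U\frac{\Phi_\tau(v(U))+\Phi_\tau(Jv(U))}2\ge\mathbb E_U\Phi_\tau(Pv(U))\ge\min_{v\in\mathcal V_\tau}\Phi_\tau(v).$$
Now average over $\tau$ and the learner's randomness. By Tonelli's theorem, the claimed inequality holds on average over $U$, and hence for some $U$. ∎

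## Appendix B. Proofs for the trade-off

**Proof of Lemma 4.2.** The sequence $\kappa_j$ is decreasing, and $\binom kj$ is increasing for $j\le k/2$. Hence $a_j\le a_{j-1}$, and every row has norm at most one. For fixed $m$, the pairs $\{A,A\cup\{m\}\}$ with $m\notin A$ are disjoint, so the rows of $X_m$ are orthogonal. Thus $\|X_m\|\le1$, and Assumption 2.1 holds.

The estimates $\sum_{j=1}^nj^{-1/2}\le2\sqrt n$ and $\sum_{j=1}^n\sqrt j\ge\frac23n^{3/2}$ give
$$\sum_{j=0}^n\kappa_j\le2,\qquad\sum_{j=1}^n\frac1{j\kappa_j}\le4n,\qquad\sum_{j=1}^nj\kappa_j\ge\frac n3.\tag{1}$$

Let $S=\{\tau_1,\dots,\tau_k\}$, so that $|S|=k$, and fix $v\in\mathcal V_\tau$. Define $f$ by
$$z=w_\star-v=\sum_A\sqrt{a_{|A|}}\,f(A)\,e_A .$$
Then
$$\langle x_{m,A},z\rangle=\sqrt{a_{|A|+1}/2}\;\big(f(A\cup\{m\})-f(A)\big).\tag{2}$$
For $0\le j\le n$, let $F_j$ be the mean of $f(A)$ over the $j$-element subsets of $S$. Put $\Delta=\sum_{j=1}^n|F_j-F_{j-1}|$. Any two convex combinations of $F_0,\dots,F_n$ differ by at most $\Delta$.

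*Conservation laws.* For $S\subseteq T\subseteq[M]$, let
$$u_T=\sum_{A\subseteq T,\ |A|\le n}\sqrt{a_{|A|}}\,e_A .$$
If $m\in S$, then $A\subseteq T$ holds exactly when $A\cup\{m\}\subseteq T$. The calculation in (2) then gives $X_mu_T=0$. So $u_T\perp\mathcal V_\tau$, and $\langle z,u_T\rangle=\langle e_\emptyset,u_T\rangle=1$.

Taking $T=S$ gives $\sum_j\kappa_jF_j=1$. By (1),
$$\bar F:=\frac{\sum_{j=0}^n\kappa_jF_j}{\sum_{j=0}^n\kappa_j}\ge\frac12 .\tag{3}$$
For $m\notin S$, subtracting the identity for $T=S$ from the one for $T=S\cup\{m\}$ gives
$$\sum_{A\subseteq S,\ |A|<n}a_{|A|+1}\,f(A\cup\{m\})=0.\tag{4}$$

*Seen tasks.* There are $j\binom kj$ pairs $(m,A)$ with $m\in S$, $A\subseteq S\setminus\{m\}$ and $|A|=j-1$. For a uniformly random such pair, $A$ and $A\cup\{m\}$ are uniform among the subsets of $S$ of their respective sizes. The mean of $f(A\cup\{m\})-f(A)$ is therefore $F_j-F_{j-1}$.

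Keep only these rows in the seen-task loss. By (2) and Jensen's inequality, followed by Cauchy–Schwarz and (1),
$$\mathcal L_{1:k}(v)\ge\frac1{4k}\sum_{j=1}^nj\kappa_j(F_j-F_{j-1})^2\ge\frac{\Delta^2}{16nk}.\tag{5}$$

*Unseen tasks.* Define
$$b_j=a_j\binom k{j-1}=\frac{j\kappa_j}{k-j+1},\qquad b=\sum_{j=1}^nb_j,\qquad \tilde F=\frac1b\sum_{j=1}^nb_jF_{j-1}.$$
By (1), $b\ge n/(3k)$. Fix $m\notin S$. The weights $a_{|A|+1}$, over $A\subseteq S$ with $|A|<n$, sum to $b$. Under these weights, $f(A)$ has mean $\tilde F$, while $f(A\cup\{m\})$ has mean zero by (4). Equation (2) and Jensen's inequality give $\|X_mz\|^2\ge b\tilde F^2/2$. At least half of the tasks are unseen, so
$$\mathcal L(v)\ge\frac14\cdot\frac{b\tilde F^2}2\ge\frac{n\tilde F^2}{24k}.\tag{6}$$

*Combining the bounds.* Both $\bar F$ and $\tilde F$ are convex combinations of the $F_j$, so (3) gives $|\tilde F|+\Delta\ge\frac12$. By Cauchy–Schwarz, (5) and (6),
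$$\frac14\le(24+16)\Big(\frac{\tilde F^2}{24}+\frac{\Delta^2}{16}\Big)\le40k\Big(\frac1n\mathcal L(v)+n\mathcal L_{1:k}(v)\Big).\qquad∎$$

**Proof of Theorem 4.3.** Since $M\ge k^2\ge2k$, Construction 4.1 is defined. The sampled tasks are distinct with probability at least $1-\binom k2/M\ge\frac12$. Apply Reduction 3.1 with $\alpha=1/n$ and $\beta=n$. Use Lemma 4.2 when the tasks are distinct, and nonnegativity otherwise.

Without replacement the tasks are always distinct, which proves the first claim of Remark 4.6. ∎

**Proof of Lemma 4.4.** Let $z_t=w_\star-w_t$. The optimality condition of Scheme 1 is $(\lambda I+C_t)z_t=(\lambda I+C_{t-1})z_{t-1}$. Hence
$$z_t=\lambda(\lambda I+C_t)^{-1}w_\star .$$
In particular $\|z_k\|\le1$, so $\mathcal L(w_k)\le\frac12$. Since $\lambda^2c/(\lambda+c)^2\le\lambda/4$ for $c\ge0$, we also have $z_t^\top C_tz_t\le\lambda/4$. This proves the bound on the seen-task loss.

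Draw one further task, and write $X=X_{\tau_{k+1}}$. The optimality condition at time $k+1$ gives
$$Xz_k=\big(I+X(\lambda I+C_k)^{-1}X^\top\big)Xz_{k+1},$$
so $\|Xz_k\|\le(1+1/\lambda)\|Xz_{k+1}\|$. The vector $z_{k+1}$ is a symmetric function of the $k+1$ tasks. By exchangeability,
$$\mathbb E\|Xz_{k+1}\|^2=\frac{\mathbb E\,z_{k+1}^\top C_{k+1}z_{k+1}}{k+1}\le\frac\lambda{4(k+1)} .$$
Therefore
$$\mathbb E\mathcal L(w_k)=\tfrac12\mathbb E\|Xz_k\|^2\le\frac{(1+\lambda)^2}{8\lambda(k+1)}\le\frac1{2\lambda(k+1)} .$$

Without replacement, the same calculation bounds the expected mean loss on unseen tasks. The average loss is a convex combination of that mean and the seen-task loss, and $\lambda/(8k)\le1/(2\lambda(k+1))$. This proves the second claim of Remark 4.6. ∎

**Proof of Corollary 4.5.** *Upper bound.* For $\varepsilon>0$, use Scheme 1 with $\lambda=\min\{1,8k\varepsilon\}$. Its seen-task loss is at most $\varepsilon$, and its expected average loss is at most
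$$\min\Big\{\frac12,\ \frac1{2k}+\frac1{16k^2\varepsilon}\Big\}.$$
For $\varepsilon=0$, use joint training, whose average loss is at most $\frac12$.

*Lower bound.* Part 2 of Theorem 4.9, proved independently below, gives $\mathcal R_k(\varepsilon)\ge1/(2e(k+1))$. This suffices when $\varepsilon>1/(640k)$. Otherwise let
$$n=\Big\lfloor\min\Big\{\frac k2,\frac1{640k\varepsilon}\Big\}\Big\rfloor\ge1 .$$
Then $n\varepsilon\le1/(640k)$, and Theorem 4.3 yields
$$\mathcal R_k(\varepsilon)\ge\frac n{640k}\ge\frac1{1280}\min\Big\{\frac12,\frac1{640k^2\varepsilon}\Big\}.\qquad∎$$

## Appendix C. Proofs for limited dimension

**The collection.** Fix integers $1\le r<d$ and a number $\nu\in(0,1)$. Let
$$\Gamma=I-\frac{1-\nu}d\mathbf 1\mathbf 1^\top,\qquad x_i=\Gamma^{1/2}e_i\quad(i\in[d]),\qquad w_\star=\mathbf 1/\sqrt d .$$
There is one task for each $r$-element subset of $[d]$, and its rows are the corresponding vectors $x_i$. Every label equals $\sqrt{\nu/d}$. Since $0\preceq\Gamma\preceq I$, Assumption 2.1 holds.

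Let $S\subseteq[d]$ index the rows seen at least once, and put $p=|S|/d$ and $q=1-p$. A random task misses two given rows with probability
$$\frac{(d-r)(d-r-1)}{d(d-1)}\le(1-r/d)^2 .$$
The events that individual rows remain unseen therefore have nonpositive pairwise covariances, and
$$\mathbb Eq=(1-r/d)^k,\qquad\operatorname{Var}q\le\mathbb Eq/d.\tag{7}$$

Any $v\in\mathcal V_\tau$ can be written as $v=\sqrt{\nu/d}\sum_i\xi_ix_i$, with $\xi_i=0$ outside $S$. Its residuals are
$$\langle x_i,w_\star-v\rangle=\sqrt{\nu/d}\,(g-\xi_i),\qquad g=1+\frac{1-\nu}d\sum_i\xi_i .$$
Let $h$ be the mean of $g-\xi_i$ over $i\in S$. Then $\frac1d\sum_i\xi_i=p(g-h)$, which gives
$$(q+\nu p)\,g+(1-\nu)\,p\,h=1.\tag{8}$$
Each row belongs to a fraction $r/d$ of the tasks, and each row in $S$ occurs at least once in the seen-task loss. By Jensen's inequality,
$$\mathcal L(v)\ge\frac{r\nu}{2d}\big(qg^2+ph^2\big),\qquad\mathcal L_{1:k}(v)\ge\frac\nu{2k}\,ph^2.\tag{9}$$

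**Proof of Lemma 4.7.** Use this collection with $\nu=(1-r/d)^k$. By (7) and Chebyshev's inequality, $\nu/2\le q\le3\nu/2$ with probability at least $1-4/(\nu d)\ge\frac12$. Work on this event, and let $v\in\mathcal V_\tau$.

If $p|h|\ge\frac12$, then $ph^2\ge\frac14$, and (9) gives $\mathcal L_{1:k}(v)\ge\nu/(8k)$. Otherwise (8) gives $g\ge1/(2(q+\nu))$, so
$$\mathcal L(v)\ge\frac r{8d}\cdot\frac{\nu q}{(q+\nu)^2}\ge\frac r{36d}.$$
Here we used $x/(1+x)^2\ge2/9$ on $[\frac12,\frac32]$.

In both cases, $\frac{36d}r\mathcal L(v)+\frac{8k}\nu\mathcal L_{1:k}(v)\ge1$. Reduction 3.1 provides a rotation on which
$$\frac{36d}r\,\mathbb E\mathcal L(\hat w)+\frac{8k}\nu\,\mathbb E\mathcal L_{1:k}(\hat w)\ge\frac12 .$$
One of the two terms is at least $\frac14$. ∎

**Proof of Corollary 4.8.** We use $1-x\ge e^{-2x}$ for $0\le x\le\frac12$.

*Lower bound in part 1.* Let
$$r=\Big\lfloor d\min\Big\{\frac12,\frac{\ln d}{4k}\Big\}\Big\rfloor .$$
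The assumption $d\ge\max\{k,64\}$ gives $r\ge1$ and $\nu\ge d^{-1/2}\ge8/d$. By Lemma 4.7, a learner with zero seen-task loss has expected average loss at least
$$\frac r{144d}\ge\frac1{288}\min\Big\{\frac12,\frac{\ln d}{4k}\Big\}$$
on some collection.

*Upper bound in part 1.* This is a standard matrix concentration argument. The error $z$ of joint training satisfies $\|z\|\le1$ and $C_kz=0$. Hence $\mathcal L(\hat w)\le\frac12$. With $Y=\frac k2H-C_k$, we also have
$$k\mathcal L(\hat w)=z^\top Yz\le\max\{0,\lambda_{\max}(Y)\}\le\ln(1+\operatorname{tr}e^Y).$$

We use the following consequence of Lieb's theorem [21, Corollary 3.3]. For a fixed symmetric matrix $K$ and a bounded random symmetric matrix $Z$,
$$\mathbb E\operatorname{tr}e^{K+Z}\le\operatorname{tr}\exp(K+\log\mathbb Ee^Z).$$
Applying it to each of the $k$ independent tasks gives
$$\mathbb E\operatorname{tr}e^Y\le\operatorname{tr}\exp\Big(\frac k2H+k\log\mathbb Ee^{-B_{\tau_1}}\Big).$$
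Since $e^{-x}\le1-x/2$ on $[0,1]$, we have
$$\log\mathbb Ee^{-B_{\tau_1}}\preceq\mathbb Ee^{-B_{\tau_1}}-I\preceq-H/2 .$$
Thus $\mathbb E\operatorname{tr}e^Y\le d$, and Jensen's inequality gives $\mathbb E\mathcal L(\hat w)\le\ln(d+1)/k$.

*Part 2.* Take $r=1$ and $d=\lceil k/c\rceil$, so that $2\le d\le\min\{k,2k/c\}$. For $k\ge100$,
$$\nu\ge e^{-2c}\ge k^{-1/2}\ge\frac{2\ln k}k\ge\frac8d .$$
Lemma 4.7 gives the claim. ∎

## Appendix D. Proofs for the exact minimax loss

**Proof of Theorem 4.9, part 1.** Let $z_t=w_\star-w_t$. For $t<k$ the matrix $\Lambda_t$ is invertible. The range of $\Lambda_k$ equals that of $H$, which contains the range of every $B_m$. In both cases $\Lambda_t\Lambda_t^+B_m=B_m$, so
$$\Lambda_tz_t=(\Lambda_t-B_{\tau_t})z_{t-1}.$$
The matrices $\Lambda_t$ and $H$ commute, and $B_m^2\preceq B_m$. Therefore
$$\mathbb E\big[\|\Lambda_tz_t\|^2\mid\tau_1,\dots,\tau_{t-1}\big]\le z_{t-1}^\top\big(\Lambda_t^2-2\Lambda_tH+H\big)z_{t-1}.\tag{10}$$

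We claim that
$$(k+1)\big(\Lambda_t^2-2\Lambda_tH+H\big)\preceq k\Lambda_{t-1}^2.\tag{11}$$
All these matrices are functions of $H$, so it suffices to check each eigenvector. Let $\mu\ge0$ be an eigenvalue of $(k+1)H$, and let $\sigma\ge0$ be the corresponding eigenvalue of $\Lambda_t$. Then $\sigma^2=1+\frac tk(\mu-1)$, and the corresponding eigenvalue of $k\Lambda_{t-1}^2$ is $k\sigma^2-(\mu-1)$. On this eigenvector, the left side of (11) minus the right side has eigenvalue
$$\sigma^2-2\sigma\mu+2\mu-1=(\sigma-1)(\sigma+1-2\mu).$$
If $\mu\ge1$, then $1\le\sigma\le\sqrt\mu\le\mu$. If $\mu\le1$, then $\mu\le\sqrt\mu\le\sigma\le1$. The product is nonpositive in both cases, which proves (11).

Iterating (10) and (11), with $\Lambda_0=I$ and $\Lambda_k^2=(k+1)H$, gives
$$2(k+1)\,\mathbb E\mathcal L(w_k)=\mathbb E\|\Lambda_kz_k\|^2\le\Big(\frac k{k+1}\Big)^k\|w_\star\|^2 .$$

It remains to analyze the projection. The constraints define an affine space containing $w_\star$. A nonnegative quadratic attains its minimum on such a space, so $\hat w$ exists and $\mathcal L_{1:k}(\hat w)=0$. Optimality gives $(\hat w-w_k)^\top H(w_\star-\hat w)=0$. Hence
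$$\mathcal L(w_k)=\mathcal L(\hat w)+\tfrac12(\hat w-w_k)^\top H(\hat w-w_k)\ge\mathcal L(\hat w).\qquad∎$$

**Proof of Theorem 4.9, part 2.** Let $d=1$ and $M=k+1$. Take $X_1=1$ and $X_m=0$ for $m>1$, and draw $w_\star$ uniformly from $\{-1,1\}$. The matrices $X_m$ do not depend on this sign.

With probability $(k/(k+1))^k$, task 1 is never sampled. Conditionally on this event, $\hat w$ is independent of $w_\star$, so the conditional mean of $(\hat w-w_\star)^2$ is at least one. Since $\mathcal L(\hat w)=(\hat w-w_\star)^2/(2(k+1))$, the bound holds on average over the two signs, and hence for one of them. ∎

**Proof of Proposition 4.10.** Use the collection of Appendix C with $r=1$, $\nu=\frac12$ and $d=\lceil k/\ln5\rceil$. When $q>0$, Cauchy–Schwarz applied to (8) gives
$$1\le\big(qg^2+ph^2\big)\Big(\frac{(q+\nu p)^2}q+(1-\nu)^2p\Big)=\big(qg^2+ph^2\big)\frac{q+\nu^2p}q .$$
By (9), every $v\in\mathcal V_\tau$ therefore satisfies
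$$k\mathcal L(v)\ge\frac k{4d}\cdot\frac q{q+(1-q)/4}.$$
This inequality also holds when $q=0$.

As $k\to\infty$, we have $k/d\to\ln5$, and (7) shows that $q\to\frac15$ in probability. The last fraction is a bounded continuous function of $q$, with value $\frac12$ at $q=\frac15$. The expectation of the right-hand side thus tends to $(\ln5)/8$. Reduction 3.1 with $\alpha=1$ and $\beta=0$ transfers the bound to every learner. Finally, $(\ln5)/8>0.20>1/(2e)$. ∎
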